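\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\blk}{blkdiag}
\DeclareMathOperator{\diag}{diag}

\title{Nearly linear cost preconditioning of sparse optimal control with recirculating convection at bounded mesh P\'eclet number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

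\begin{abstract}
Semismooth Newton methods for PDE-constrained optimization with an $L^1$ cost and control bounds solve a saddle point system at each step. Porcelli, Simoncini and Stoll enclosed the spectra of two block diagonally preconditioned forms of this system in intervals that depend on a matrix norm $\zeta$, which is not uniformly bounded. We give a multilevel Schur complement approximation for which the endpoints are absolute constants. We treat Poisson and convection-diffusion constraints on uniform grids in two and three dimensions, with a lumped mass matrix and a bounded mesh P\'eclet number. In this setting the result is uniform in the active set, the mesh size, the regularization parameter $\alpha$ and the diffusion coefficient. It holds for every incompressible Lipschitz wind, including winds with closed streamlines and stagnation points. On a grid with $n$ nodes, building and applying the preconditioner takes $n$ times a power of $\log(n+1/\alpha)$ operations. The construction is deterministic in three dimensions and randomized in two.
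\end{abstract}

\section{Introduction}
Many design tasks in heat and mass transfer are posed as optimization problems constrained by a partial differential equation (PDE). If the control is to act on a small part of the domain only, an $L^1$ term is added to the cost \cite{Sta09}. This term and the bounds on the control make the optimality system nonsmooth, and the system is usually solved by a semismooth Newton method \cite{HIK02}. Each step leads to a large saddle point matrix that changes with the active set. A good preconditioner should be insensitive to this set, to the mesh size $h$, to the regularization parameter $\alpha$ and, when there is convection, to the diffusion coefficient $\eps$.

Without an active set, the factorized Schur complement approximation of Pearson and Wathen is robust, also for convection-diffusion \cite{PW12,PW13}. It was adapted to active sets in \cite{PST15}, to sparsity terms and stabilized discretizations by Porcelli, Simoncini and Stoll \cite{PSS}, and to interior point methods in \cite{PPS20}. The main result of \cite{PSS}, Theorem~4.4, gives spectral intervals for an augmented and a reduced formulation in terms of a matrix norm $\zeta$. This norm is not bounded uniformly in $h$, $\alpha$ and the active set. The estimates of Schiela and Ulbrich \cite{SU14} for control constraints, and the recent ones of Haaf and Herzog \cite{HH26} for symmetric state operators, also deteriorate as $\alpha\to0$.

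For the related problem of limited observation, robust bounds are known if a fourth order block is inverted exactly \cite{MNN17,MST22}. In \cite{MST22}, which includes convection, this block is handled by a direct solver or by a multigrid method that is robust in the grid size. Exact inversion by nested dissection \cite{Geo73} takes $O(n^{3/2})$ operations in dimension $d=2$ and $O(n^2)$ for $d=3$.

Our purpose is to remove $\zeta$ from the spectral bounds at nearly linear cost. We keep the two block diagonal preconditioners of \cite{PSS} and change only the Schur complement approximation. For every active set and every $\alpha>0$, the eigenvalues then lie in
\[
\Big[-1,\tfrac{1-\sqrt3}{2}\Big]\cup\Big[1,\tfrac{1+\sqrt5}{2}\Big],
\]
and the preconditioner is built and applied in $O(n\log^{8d+4}(n+1/\alpha))$ operations, with a constant independent of $\eps$ (Theorem~\ref{thm:main}). We assume a local, coercive and consistent discretization on a uniform grid, a lumped mass matrix, a Lipschitz wind and a bounded mesh P\'eclet number. Thus $\eps$ may be as small as a fixed multiple of $h$. Nothing is assumed about the streamlines, which may be closed or chaotic. For $d=2$ the construction is randomized: it succeeds with probability at least $1-1/n$, and its setup cost is bounded in expectation. The cost estimate is asymptotic, and we make no claim about running times at practical sizes. For the original approximation of \cite{PSS} we also show, without these assumptions, that two endpoints for the reduced system can be replaced by $1\pm\sqrt2$ (Proposition~\ref{prop:sqrt2}).

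The construction draws on several known ideas. Multilevel elimination based on cell averages, exponential decay and truncation comes from numerical homogenization \cite{MP14,Owh17,SSO21}, where the constants depend on the ellipticity of the operator. Decay is proved with exponential weights as in \cite{CT73,Agm82}. Concentration along streamlines is familiar from \cite{JSW87} and was used for matrix compression in \cite{LeB03}. Sampling by leverage scores and chains of decreasing shifts are taken from spectral sparsification \cite{SS11,KLMMS17}. What we add are decay and leverage estimates that are uniform in $\eps$, $\alpha$ and the active set, and a way to deal with recirculation. We coarsen only as long as the flow is seen over short times. The problem that remains is so small and sparse that a Chebyshev iteration solves it within the budget.

Section~\ref{sec:model} describes the problems and their discretization, and Section~\ref{sec:newton} recalls the two forms of the Newton equation. Section~\ref{sec:prec} constructs and analyzes the preconditioner.

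\subsection*{Notation}
For an index set $\mathcal C$, the matrix $P_{\mathcal C}$ extracts the components in $\mathcal C$, and $\Pi_{\mathcal C}=P_{\mathcal C}^TP_{\mathcal C}$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $|\cdot|$ for the same norms in dimension $d$, and $\preceq$ for the semidefinite order. The positive constants $C$, $c$, and those implied by $O(\cdot)$, depend only on $d$ and on the number $\Lambda$ of Assumption~\ref{ass}. Operations are counted in exact real arithmetic.

\section{Model problems}\label{sec:model}
Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $\alpha,\beta>0$. We minimize
\[
\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}
\]
subject to $u_-\le u\le u_+$ and
\[
-\eps\Delta y+w\cdot\nabla y=u+f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\]
The Poisson problem is the case $\eps=1$, $w=0$. We extend $w$ to $\R^d$ by composing it with the projection onto $\overline\Omega$.

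We use the grid $h\mathbb Z^d$, where $1/h\ge3$ is an integer, so that there are $n=(1/h-1)^d$ interior nodes. Vectors $x\in\R^n$ are extended by zero to the whole grid, and
\[
|x|_1^2=h^{-2}\sum_{|z-z'|_\infty=h}(x_z-x_{z'})^2 .
\]
The discrete state equation is $Ly=\bar Mu+f$, and $M$ is the lumped mass matrix. We divide all three matrices by $h^d$ if necessary, so that $M=I$. This does not affect the preconditioned matrices below. The matrices $L$ and $\bar M$ arise from arrays $(l_{zz'})$ and $(\bar m_{zz'})$, indexed by all nodes of $\overline\Omega$, by deleting the boundary rows and columns.

\begin{assumption}\label{ass}
We have $M=I$, and there is $\Lambda\ge1$ such that $h/\Lambda\le\eps\le1$, the wind is bounded by $\Lambda$ and $\Lambda$-Lipschitz, and the following hold.
\begin{itemize}
\item[(A1)] \emph{Locality.} $l_{zz'}=\bar m_{zz'}=0$ if $|z-z'|_\infty>h$. Moreover $|l_{zz'}|\le\Lambda\eps/h^2$ and $|\bar m_{zz'}|\le\Lambda$.
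\item[(A2)] \emph{Coercivity.} $\Lambda\,x^TLx\ge\eps|x|_1^2$ and $\Lambda\,x^T\bar Mx\ge\|x\|^2$ for all $x\in\R^n$.
\item[(A3)] \emph{Consistency.} For each interior node $z$ there is a number $s_z$ with $|s_z|\le\Lambda h^2/\eps$ such that, summing over all nodes $z'$ of $\overline\Omega$,
\begin{gather*}
\Big|\sum l_{zz'}\Big|+\Big|\sum l_{z'z}\Big|\le\Lambda,\qquad
\Big|\sum\bar m_{z'z}(z'-z)-s_zw(z)\Big|\le\Lambda h^2,\\
\Big|\sum l_{zz'}(z'-z)-w(z)\Big|+\Big|\sum l_{z'z}(z'-z)+w(z)\Big|\le\Lambda h .
\end{gather*}
\end{itemize}
\end{assumption}

We give two examples, for a Lipschitz wind with $\nabla\cdot w=0$ and bounded $h/\eps$. The first is the central difference scheme
\[
l_{zz}=\frac{2d\eps}{h^2},\qquad l_{z,z\pm he_k}=-\frac{\eps}{h^2}\pm\frac{w_k(z\pm he_k/2)}{2h},\qquad\bar M=I .
\]
Its convective part is skew-symmetric, and (A1)--(A3) are immediate.

The second is the streamline upwind Petrov--Galerkin (SUPG) method \cite{BH82} with multilinear basis functions $\phi_z$ and a constant parameter $\delta\ge0$ for which $\delta\eps/h^2$ is bounded:
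\[
l_{zz'}=h^{-d}\!\int_\Omega\eps\nabla\phi_{z'}\cdot\nabla\phi_z+(w\cdot\nabla\phi_{z'})(\phi_z+\delta\,w\cdot\nabla\phi_z),\qquad
\bar m_{zz'}=h^{-d}\!\int_\Omega\phi_{z'}(\phi_z+\delta\,w\cdot\nabla\phi_z).
\]
Here (A1) holds because $\delta=O(h)$ and $h=O(\eps)$. Condition (A2) holds because the terms linear in $w$ are skew-symmetric. For (A3), use $\sum\phi_{z'}=1$ and $\sum(z'-z)\phi_{z'}(x)=x-z$ and integrate by parts, which gives $s_z=\delta$. The same argument applies if $\bar M$ is transposed or its mass term is lumped.

The wind $(2x_2(1-x_1^2),-2x_1(1-x_2^2))$ used in \cite{PSS} has closed streamlines in $(-1,1)^2$, and it is admissible after rescaling the square. A physical diffusion far below $h$ is covered if isotropic artificial diffusion of order $h$ is added. SUPG with an unbounded mesh P\'eclet number is not covered.

\section{The semismooth Newton equation}\label{sec:newton}
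At each Newton step the indices are split into an active set $\A$, on which the control is fixed at zero or at a bound, and its complement $\I$. We allow $\A$ to be arbitrary. The parameter $\beta$ and the bounds enter the matrices only through $\A$. As derived in \cite[Section~3]{PSS}, the step is obtained from a linear system with either the augmented or the reduced matrix,
\[
J^{aug}=\begin{bmatrix}M&0&L^T&0\\0&\alpha M&-\bar M^T&MP_\A^T\\L&-\bar M&0&0\\0&P_\A M&0&0\end{bmatrix},\qquad
J^{red}=\begin{bmatrix}M&L^T\\L&-\frac1\alpha\bar MM^{-1}\Pi_\I\bar M^T\end{bmatrix}.
\]
Both are governed by
\[
\bS=\alpha LM^{-1}L^T+\bar M\Pi_\I M^{-1}\bar M^T .
\]
Indeed, the negative Schur complement of $M$ in $J^{red}$ is $\bS/\alpha$. That of $\blk(M,\alpha M)$ in $J^{aug}$ is $S(\bS)$, where
\[
S(X)=\frac1\alpha\,U\blk(X,P_\A MP_\A^T)\,U^T,\qquad U=\begin{bmatrix}I&-\bar MM^{-1}P_\A^T\\0&I\end{bmatrix}.
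\]

\section{Iterative solution and preconditioning}\label{sec:prec}
A symmetric positive definite approximation $X$ of $\bS$ defines two preconditioners for {\sc minres},
\[
\cP_{aug}(X)=\blk(M,\alpha M,S(X)),\qquad\cP_{red}(X)=\blk(M,X/\alpha).
\]
Each is applied with one product with $X^{-1}$ and $O(n)$ further operations. The choice in \cite{PSS} is
\[
\widehat\bS=(\sqrt\alpha L+\bar M\Pi_\I)M^{-1}(\sqrt\alpha L+\bar M\Pi_\I)^T .
\]
Put $\zeta=\|M^{1/2}(\sqrt\alpha L+\bar M\Pi_\I)^{-1}\sqrt\alpha LM^{-1/2}\|$ and $\xi=\zeta^2+(1+\zeta)^2$. By \cite[Theorem~4.4]{PSS}, the eigenvalues of $\cP_{aug}(\widehat\bS)^{-1}J^{aug}$ and $\cP_{red}(\widehat\bS)^{-1}J^{red}$ lie, respectively, in
\begin{equation}\label{eq:old}
\begin{gathered}
\Big[\tfrac{1-\sqrt{1+4\xi}}2,\tfrac{1-\sqrt3}2\Big]\cup\Big[1,\tfrac{1+\sqrt{1+4\xi}}2\Big],\\
\Big[\tfrac{1-\xi-\sqrt{(\xi+1)^2+4\zeta^2}}2,\tfrac{1-\sqrt3}2\Big]\cup\Big[1,\tfrac{1+\sqrt{1+4\zeta^2}}2\Big].
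\end{gathered}
\end{equation}

We first examine what can be gained without changing $\widehat\bS$. Let $\lambda\ne1$ be an eigenvalue of $\cP_{red}(X)^{-1}J^{red}$ with eigenvector $(y,p)$. Then $p\ne0$, and we normalize it by $p^TXp=1$. Eliminating $y$ gives
\begin{equation}\label{eq:scalar}
(\lambda-1)(\lambda+s_2)=s_1,\qquad s_1=\alpha\|M^{-1/2}L^Tp\|^2,\quad s_2=\|M^{-1/2}\Pi_\I\bar M^Tp\|^2 .
\end{equation}
Note that $s_1+s_2=p^T\bS p$. If this number is positive, then \eqref{eq:scalar} excludes $\lambda\in[0,1)$.

\begin{proposition}\label{prop:sqrt2}
Let $M$ be diagonal and positive definite, and let $L$, $\bar M$ be any square matrices for which $\widehat\bS$ is nonsingular. Then the eigenvalues of $\cP_{red}(\widehat\bS)^{-1}J^{red}$ lie in $(-\infty,1-\sqrt2\,]\cup[1,1+\sqrt2\,]$.
\end{proposition}
\begin{proof}
Since $p^T\widehat\bS p=1$, the triangle inequality gives $\sqrt{s_1}-\sqrt{s_2}\le1\le\sqrt{s_1}+\sqrt{s_2}$. We combine this with the Cauchy--Schwarz inequality. If $\lambda>1$, then $s_1\le(1+\sqrt{s_2})^2\le(1+1/\lambda)(\lambda+s_2)$, so $\lambda-1\le1+1/\lambda$. If $\lambda<0$, then
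\[
-\lambda=s_2+\frac{s_1}{1-\lambda}\ge\frac{(\sqrt{s_1}+\sqrt{s_2})^2}{2-\lambda}\ge\frac1{2-\lambda}.
\]
Both claims follow, because the roots of $\lambda^2-2\lambda-1$ are $1\pm\sqrt2$.
\end{proof}

The other exterior endpoints in \eqref{eq:old} are not uniformly bounded. Take the finite difference Poisson problem with $1/h$ even, $\alpha=h^2$ and $\I=\{z:z_1=1/2\}$. Let $x_z=(1+|s|/2)(1-4s^2)\prod_{k\ge2}\sin\pi z_k$, where $s=z_1-1/2$. Then $hLx+\Pi_\I x=O(h)$ at every node, whereas $\|\Pi_\I x\|^2\ge chn$. For small $h$, both $\zeta^2$ and $\lambda_{\max}(\widehat\bS^{-1}\bS)$ are therefore at least $c/h$. Uniform bounds require a different approximation of $\bS$.

\subsection{Shifted Schur complements}
From now on Assumption~\ref{ass} is in force, and we write
\[
K=\bS/\alpha=LL^T+\bar MD\bar M^T,\qquad D=\Pi_\I/\alpha .
\]
Level $j$ has the length $\ell_j=2^jh$ and the rate $\tau_j=\eps/\ell_j^2$. We use the levels $0\le j\le J$, where $J$ will be chosen with $\tau_J\ge1$. In particular $\ell_j\le1$.

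Partition the grid into nested cubic blocks with $2^j$ nodes per side. A \emph{cell} of level $j$ is a nonempty intersection of such a block with the set of interior nodes. There are $n_j\le C\ell_j^{-d}$ cells. For a cell $a$, let $z_a$ be the lowest corner of its block, let $v_a\in\R^n$ be its indicator vector normalized to unit length, and put
\[
\Pe_a=1+|w(z_a)|\,\ell_j/\eps .
\]
Let $Q_j$ have the rows $v_a^T$, so that $Q_0=I$, and define
\begin{equation}\label{eq:levels}
V_j=\tau_jQ_j,\qquad K_j=K+V_j^TV_j,\qquad G_j=V_jK_j^{-1}V_j^T,\qquad\|x\|_j^2=x^TK_jx .
\end{equation}
In this subsection $j$ is fixed, and we abbreviate $\ell=\ell_j$ and $\tau=\tau_j$.

\begin{lemma}\label{lem:shift}
We have $K\succeq c\eps^2I$, $0\preceq G_j\preceq I$, and
\begin{equation}\label{eq:norm}
\|L^Tx\|+\tau\|x\|+\frac\eps\ell|x|_1\le C\|x\|_j\qquad\text{for all }x\in\R^n .
\end{equation}
\end{lemma}
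\begin{proof}
By (A2),
\begin{equation}\label{eq:energy}
\eps|x|_1^2\le\Lambda\|L^Tx\|\,\|x\| .
\end{equation}
With the discrete Friedrichs inequality $\|x\|\le C|x|_1$, this gives $\|L^Tx\|\ge c\eps\|x\|$ and hence the first claim. The second follows from $V_j^TV_j\preceq K_j$. The discrete Poincar\'e inequality on each block yields $\|x\|^2\le\|Q_jx\|^2+C\ell^2|x|_1^2$. Thus $\tau^2\|x\|^2\le\|V_jx\|^2+C\|L^Tx\|\,\tau\|x\|$, and so $\tau\|x\|\le C\|x\|_j$. Multiplying \eqref{eq:energy} by $\tau$ bounds the last term in \eqref{eq:norm}.
\end{proof}

Call $\varphi\in C^2(\R^d)$ \emph{admissible} if
\[
|\nabla\varphi|\le1/\ell,\qquad|\nabla^2\varphi|\le1/\ell^2,\qquad|w\cdot\nabla\varphi|\le\tau .
\]
For cells $a,b$, let $\rho_j(a,b)$ be the supremum of $\varphi(z_a)-\varphi(z_b)$ over all admissible $\varphi$. Then $\rho_j$ is symmetric, satisfies the triangle inequality, and $\rho_j(a,b)\le|z_a-z_b|/\ell$. The entries of $G_j$ decay in this distance at a rate that does not depend on $D$.

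\begin{proposition}\label{prop:decay}
For all cells $a,b$ of level $j$ we have $|(G_j)_{ab}|\le Ce^{-c\rho_j(a,b)}$.
\end{proposition}
\begin{proof}
Let $\varphi$ be admissible, $0<\kappa\le1$ and $\cE=\diag(e^{\kappa\varphi(z)})$. For a matrix $X$ write $X_\pm=\cE^{\pm1}X\cE^{\mp1}$. For $u\in\R^n$,
\[
\big((L^T)_\pm u-L^Tu\big)_z=\sum_{z'}l_{z'z}\big(e^{\pm\kappa(\varphi(z)-\varphi(z'))}-1\big)\big[u_z+(u_{z'}-u_z)\big],
\]
where boundary nodes $z'$ may be included because $u_{z'}=0$ there. The middle factor is $O(\kappa h/\ell)$, and it equals $\mp\kappa\nabla\varphi(z)\cdot(z'-z)+O(\kappa h^2/\ell^2)$. By (A1) and (A3), the first term in the square bracket therefore contributes
\[
\big(\pm\kappa\,w(z)\cdot\nabla\varphi(z)+O(\kappa h/\ell)+O(\kappa\eps/\ell^2)\big)u_z=O(\kappa\tau)\,u_z .
\]
The differences contribute a vector of norm $O(\kappa\eps/\ell)|u|_1$. For $\bar M^T$ in place of $L^T$, the two contributions are $O(\kappa h^2/\ell^2)u_z$, since $|s_z|\tau\le\Lambda h^2/\ell^2$, and $O(\kappa h^2/\ell)|u|_1$. Recalling that $\tau_0=\eps/h^2$, we obtain from \eqref{eq:norm}
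\begin{equation}\label{eq:comm}
\|(L^T)_\pm u-L^Tu\|+\tau_0\|(\bar M^T)_\pm u-\bar M^Tu\|\le C\kappa\|u\|_j .
\end{equation}

Let $P=Q_j^TQ_j$. Since $\varphi$ varies by $O(1)$ over a cell and over a stencil,
\[
\|P_+-P\|+\|(\bar M^T)_\pm-\bar M^T\|\le C\kappa,\qquad\|(L^T)_\pm\|\le C\tau_0 .
\]
By (A2), the matrices $(\bar M^T)_\pm$ have bounded inverses if $\kappa$ is small. Define $u_\pm$ by $(\bar M^T)_\pm u_\pm=\bar M^Tu$. Then \eqref{eq:comm} gives $\tau_0\|u_\pm-u\|\le C\kappa\|u\|_j$, and hence $\|(L^T)_\pm u_\pm-L^Tu\|\le C\kappa\|u\|_j$. As $D$ commutes with $\cE$ and $\tau\le\tau_0$,
\[
u_-^T(K_j)_+u_+=\big((L^T)_-u_-\big)^T(L^T)_+u_++\|D^{1/2}\bar M^Tu\|^2+\tau^2u_-^TP_+u_+\ge(1-C\kappa)\|u\|_j^2 .
\]
Fix a small $\kappa$, depending only on $d$ and $\Lambda$, with $C\kappa\le1/2$. Since $\tau\|u_\pm\|\le C\|u\|_j$, we find $\|(K_j)_+u_+\|\ge c\tau^2\|u_+\|$. The map $u\mapsto u_+$ is onto, so $\|\cE K_j^{-1}\cE^{-1}\|\le C\tau^{-2}$. Consequently
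\[
|(G_j)_{ab}|=\tau^2|v_a^TK_j^{-1}v_b|\le C\|\cE^{-1}v_a\|\,\|\cE v_b\|\le Ce^{-\kappa(\varphi(z_a)-\varphi(z_b))},
\]
and it remains to optimize over $\varphi$.
\end{proof}

For large $\tau$, a ball of $\rho_j$ lies in a thin tube around a short piece of a streamline. A fast wind makes the tube long, but it makes the diagonal entry of $G_j$ small by the same factor.

\begin{proposition}\label{prop:tube}
There is a constant $C_0$ such that the following hold for every cell $a$ whenever $r\ge1$ and $\tau\ge C_0r$.

i) At most $Cr^d\,\Pe_a$ cells $b$ satisfy $\rho_j(a,b)\le r$.

ii) $(G_j)_{aa}\le C/\Pe_a$.
\end{proposition}
\begin{proof}
i) Let $\Phi_s$ be the flow of $w$. Let $1\le r'\le\tau/\Lambda$ and, for $x\in\R^d$, put
\[
\varphi_0(x)=\min\Big\{r',\ \min_{s\in\R}\big(\tau|s|+|x-\Phi_s(z_a)|/\ell\big)\Big\}.
\]
This function is $\ell^{-1}$-Lipschitz and vanishes at $z_a$. For all real $t$,
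\[
\varphi_0(\Phi_t(x))\le\varphi_0(x)+\tau|t|+(e^{\Lambda|t|}-1)r' .
\]
This is trivial if $\varphi_0(x)=r'$. Otherwise replace the minimizer $s$ by $s+t$ and use that $\Phi_t$ is $e^{\Lambda|t|}$-Lipschitz. It follows that $|w\cdot\nabla\varphi_0|\le\tau+\Lambda r'\le2\tau$ almost everywhere.

Let $\varphi_1$ be the convolution of $\varphi_0$ with a standard mollifier of radius $\ell$. Then
\[
|\varphi_1-\varphi_0|\le1,\qquad|\nabla\varphi_1|\le1/\ell,\qquad|\nabla^2\varphi_1|\le C'/\ell^2,\qquad|w\cdot\nabla\varphi_1|\le2\tau+\Lambda\le3\tau,
\]
where $C'\ge3$ depends only on $d$. The last bound uses that $w$ changes by at most $\Lambda\ell$ over the distance $\ell$. So $\varphi_1/C'$ is admissible.

Take $r'=C'r+3$, which is allowed if $C_0$ is large. If $\rho_j(a,b)\le r$, then $\varphi_0(z_b)\le C'r+2<r'$. Hence $z_b$ lies within $r'\ell$ of the arc $\{\Phi_s(z_a):|s|\le r'/\tau\}$. By Gronwall's inequality the speed on this arc is at most $e|w(z_a)|$, so its length is at most $2er'|w(z_a)|/\tau\le2er'\ell\,\Pe_a$. The points $z_b$ are $\ell$-separated, and a volume count proves i).

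ii) Put $w_a=w(z_a)$ and $H=|w_a|/\tau=(\Pe_a-1)\ell$. Since $G_j\preceq I$, we may assume $H\ge\sqrt d\,\ell$. Fix a smooth function $0\le\omega\le1$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Set
\[
\psi(z)=\omega\Big(\frac{z-z_a}H\Big)\arctan\frac{w_a\cdot(z-z_a)}{|w_a|\,\ell}.
\]
Then $|\psi|+\ell|\nabla\psi|+\ell^2|\nabla^2\psi|\le C$. If $C_0\ge4\Lambda$, then $|w-w_a|\le2\Lambda H\le|w_a|/2$ on the support of $\psi$. Differentiating $\omega$ along $w$ thus gives $O(|w_a|/H)=O(\tau)$. Differentiating the arctangent gives a nonnegative term, which is at least $c|w_a|/\ell$ on the cell $a$. Therefore, at all nodes,
\begin{equation}\label{eq:mult}
w\cdot\nabla\psi\ge c\tau\Pe_a\mathbf 1_a-C\tau .
\end{equation}
For $x\in\R^n$, the identity $2x_zx_{z'}=x_z^2+x_{z'}^2-(x_z-x_{z'})^2$ gives
\[
2\sum_{z'}\psi(z')x_{z'}(L^Tx)_{z'}=\sum_zx_z^2\sum_{z'}l_{zz'}\psi(z')+\sum_{z'}\psi(z')x_{z'}^2\sum_zl_{zz'}-\sum_{z,z'}\psi(z')l_{zz'}(x_z-x_{z'})^2 .
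\]
By Taylor's formula, (A1) and (A3), we have $\sum_{z'}l_{zz'}\psi(z')=w(z)\cdot\nabla\psi(z)+O(\tau)$ at interior nodes. The last two sums are $O(\|x\|^2)$ and $O(\eps|x|_1^2)$. With \eqref{eq:mult} and \eqref{eq:norm} we arrive at
\[
\tau\Pe_a\sum_{z\in a}x_z^2\le C\big(\|x\|\,\|L^Tx\|+\tau\|x\|^2+\eps|x|_1^2\big)\le C\tau^{-1}\|x\|_j^2 .
\]
This proves ii), because $(G_j)_{aa}=\max_{x\ne0}\tau^2(v_a^Tx)^2/\|x\|_j^2$ and $(v_a^Tx)^2\le\sum_{z\in a}x_z^2$.
\end{proof}

\subsection{A multilevel approximation}
For $j<J$ we have $V_{j+1}=R_jV_j$ with $R_j=\frac14Q_{j+1}Q_j^T$. We add a last level $V_{J+1}=R_JV_J$, with a diagonal matrix $R_J$ to be chosen, and define $K_{J+1}$ and $G_{J+1}$ as in \eqref{eq:levels}. Put
\[
E_j=I-R_j^TR_j,\qquad X_j=I-K_j^{-1/2}K_{j+1}K_j^{-1/2},\qquad Z_j=(I-G_j)^{-1}=I+V_jK^{-1}V_j^T .
\]
The last equality is the Woodbury formula. Our target is
\begin{equation}\label{eq:target}
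K^{-1}=\tau_0^{-2}(Z_0-I).
\end{equation}

For $j<J$, Lemma~\ref{lem:shift} gives $K_{j+1}\preceq K_j\preceq K+16\tau_{j+1}^2I\preceq CK_{j+1}$. Moreover $\|Z_j\|=\|K^{-1/2}K_jK^{-1/2}\|$ and $K\succeq c\eps^2I$. So there are constants $q\in[\frac12,1)$ and $C_Z$ with
\begin{equation}\label{eq:q}
\|X_j\|\le q\quad(j<J),\qquad\|Z_j\|\le C_Z\ell_j^{-4}\le Cn^2\quad(j\le J).
\end{equation}
If $\|X_J\|\le\frac12$, then also $\|Z_{J+1}\|\le\frac32\|Z_J\|$.

\begin{lemma}\label{lem:rec}
Let $j\le J$, assume $\|X_j\|\le q$, and put $\gamma=2\max\{1,\|E_j\|\}$.

i) The series $W_j=\sum_{k\ge0}(E_jG_j)^kE_j$ converges, and $\|W_j\|\le C\gamma^2$. With $T_j=(I+W_jG_j)R_j^T$,
\[
G_{j+1}=R_jG_jT_j,\qquad Z_j=W_j+T_jZ_{j+1}T_j^T .
\]

ii) If $\|\wt G-G_j\|\le\sigma$, $q^N\le\sigma$ and $\gamma^2\sigma\le(1-q)/2$, then $\big\|\sum_{k<N}(E_j\wt G)^kE_j-W_j\big\|\le C\gamma^4\sigma$.
\end{lemma}
\begin{proof}
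i) With $Y=V_jK_j^{-1/2}$ we have $\|Y\|\le1$, $G_j=YY^T$ and $X_j=Y^TE_jY$. Hence $(E_jG_j)^k=E_jYX_j^{k-1}Y^T$ for $k\ge1$, and $\|(E_jG_j)^k\|\le\gamma q^k$ for all $k\ge0$. This proves convergence and the norm bound.

Let $\Psi_j=K_j^{-1}V_j^T$. The Neumann series of $(I-X_j)^{-1}$ gives $K_{j+1}^{-1}=K_j^{-1}+\Psi_jW_j\Psi_j^T$. Thus $\Psi_{j+1}=\Psi_jT_j$ and $G_{j+1}=R_jV_j\Psi_{j+1}=R_jG_jT_j$. The Woodbury formula on the levels $j$ and $j+1$ yields
\[
K_j^{-1}+\Psi_jZ_j\Psi_j^T=K^{-1}=K_j^{-1}+\Psi_j(W_j+T_jZ_{j+1}T_j^T)\Psi_j^T .
\]
The formula for $Z_j$ follows, since $\Psi_j$ has full column rank.

ii) Expand the $k$th power of $E_jG_j+E_j(\wt G-G_j)$. A product that contains the second summand $i$ times has norm at most $\gamma^{i+1}q^{k-i}(\gamma\sigma)^i$. So $\|(E_j\wt G)^k-(E_jG_j)^k\|\le\gamma\big((q+\gamma^2\sigma)^k-q^k\big)$, and these bounds sum to at most $2\gamma^3\sigma/(1-q)^2$. The terms of $W_j$ with $k\ge N$ contribute at most $\gamma^2q^N/(1-q)$.
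\end{proof}

We run this recursion with truncated series and drop small entries. Given $0<\eta\le\frac12$, set
\[
\nu=C_1(n+\alpha^{-1})/\eta,\qquad J_0=\lceil\log_2h^{-1}\rceil,\qquad t_j=\nu^{\,j-2J_0-20}.
\]
Let $N$ be the least integer with $q^N\le t_0/2$, and let $J\ge0$ be the largest integer with $\tau_J\ge C_2N^2$. Here $C_1,C_2\ge2$ are sufficiently large constants, depending only on $d$ and $\Lambda$. Then
\begin{equation}\label{eq:par}
J\le J_0,\qquad\log(1/t_0)\le N\le C\log^2\nu,\qquad\eps^{-1}\le\ell_J^{-2}\le4C_2N^2\eps^{-1}.
\end{equation}
If no such $J$ exists, then $h^{-1}\le\Lambda\tau_0\le CN^2$. In that case we take $\check\bS=\bS$ and use a banded Cholesky factorization, which costs $O(nh^{2-2d})=O(nN^{4d-4})$ operations. We leave this case aside from now on.

Let $g$ be a polynomial with $|g(s)-1/s|\le t_0$ on $[\ell_J^4/(3C_Z),2]$. The Chebyshev iteration provides one of degree $O(N\ell_J^{-2})$.

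\begin{algo}[Schur complement approximation]\label{alg}\mbox{}
\begin{enumerate}
\item Compute a symmetric $G_0'$ with $\|G_0'-G_0\|\le t_0/2$, as in the proof of Proposition~\ref{prop:cost}.
\item For $j=0,\dots,J$ do the following.
\begin{enumerate}
\item Obtain $\wt G_j$ from $G_j'$ by zeroing all entries of modulus at most $t_j$.
\item If $j=J$ and $d=3$, set $R_J=I$. If $j=J$ and $d=2$, set
\[
\pi_a=\min\big\{1,\ 20\big((G_J')_{aa}+1/n\big)\log\nu\big\}
\]
and draw independent $\chi_a\in\{0,1\}$ with means $\pi_a$. Repeat the draw until $\sum_a\chi_a/\pi_a\le2n_J$, and set $R_J=\diag(\chi_a/\sqrt{\pi_a})$.
\item Form $\wt W_j=\sum_{k<N}(E_j\wt G_j)^kE_j$, \ $\wt T_j=(I+\wt W_j\wt G_j)R_j^T$ \ and \ $G_{j+1}'=R_j\wt G_j\wt T_j$.
\end{enumerate}
\item Define, without forming them, the symmetric matrices
\[
\wt Z_{J+1}=g(I-G_{J+1}'),\qquad\wt Z_j=\wt W_j+\wt T_j\wt Z_{j+1}\wt T_j^T,\qquad\check\bS^{-1}=\frac{\wt Z_0-I}{\alpha\tau_0^2(1+\eta/2)} .
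\]
\end{enumerate}
\end{algo}

The algorithm works with matrix entries only. Streamlines appear in the analysis, but they are never computed.

\begin{proposition}\label{prop:acc}
For $0\le j\le J$ we have $\|G_j'-G_j\|\le t_j/2$. With probability at least $1-\eta/n$ if $d=2$, and always if $d=3$, the matrix $\check\bS^{-1}$ is positive definite and the eigenvalues of $\check\bS^{-1}\bS$ lie in $[1-\eta,1]$.
\end{proposition}
\begin{proof}
The constants $C$ in this proof do not depend on $C_1$. Note that $t_j\le\nu^{-20}$ for $j\le J$.

\emph{The levels $j<J$.} Suppose that $\|G_j'-G_j\|\le t_j/2$. Then $\|\wt G_j-G_j\|\le2nt_j$. By Lemma~\ref{lem:rec} with $\gamma=2$, we have $\|W_j\|+\|T_j\|\le C$, and the errors in $\wt W_j$, $\wt T_j$ and $G_{j+1}'$ are at most $Cnt_j$. For large $C_1$ this is at most $\nu t_j/2=t_{j+1}/2$. The first claim follows by induction.

\emph{The sample.} If $d=3$, then $X_J=0$. Let $d=2$ and $\theta=20\log\nu$. By the first claim,
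\[
\pi_a\ge\min\{1,\theta(G_J)_{aa}\},\qquad\pi_a\ge1/n .
\]
The vectors $y_a=\tau_JK_J^{-1/2}v_a$ satisfy $\|y_a\|^2=(G_J)_{aa}$ and $\sum_ay_ay_a^T\preceq I$, and
\[
X_J=\sum_aY_a,\qquad Y_a=(1-\chi_a/\pi_a)\,y_ay_a^T .
\]
In a single draw the $Y_a$ are independent and centered, and $Y_a=0$ if $\pi_a=1$. Hence $\|Y_a\|\le1/\theta$ and $\sum_a\mathbb E\,Y_a^2\preceq I/\theta$.

The matrix Bernstein inequality \cite[Theorem~1.4]{Tro12} states that independent centered symmetric $n\times n$ matrices with $\|Y_a\|\le R$ and $\|\sum\mathbb E\,Y_a^2\|\le v$ satisfy
\[
\Pr\Big(\Big\|\sum Y_a\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).
\]
So $\|X_J\|>\frac12$ has probability at most $2ne^{-3\theta/28}\le2n\nu^{-2}$. By Markov's inequality a draw is accepted with probability at least $\frac12$. The accepted draw therefore has $\|X_J\|\le\frac12$ with probability at least $1-4n\nu^{-2}\ge1-\eta/n$. We assume this bound for the rest of the proof.

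\emph{The last level.} We have $\|R_J\|^2\le n$, $\gamma\le2n$ and $\|\wt G_J-G_J\|\le2nt_J$. Lemma~\ref{lem:rec} shows that $\|T_J\|^2\le Cn^5$ and that the errors in $\wt W_J$, $\wt T_J$ and $G_{J+1}'$ are at most $Cn^6t_J$. The spectrum of $I-G_{J+1}$ lies in $[2\ell_J^4/(3C_Z),1]$, so that of $I-G_{J+1}'$ lies in $[\ell_J^4/(3C_Z),2]$. Both inverses have norm at most $Cn^2$. It follows that $\|\wt Z_{J+1}-Z_{J+1}\|\le Cn^{10}t_J$, and then $\|\wt Z_J-Z_J\|\le Cn^{15}t_J\le\nu^{15}t_J$.

\emph{The return to level $0$.} For $j<J$, the first part of the proof and \eqref{eq:q} give
\[
\|\wt Z_j-Z_j\|\le C\|\wt Z_{j+1}-Z_{j+1}\|+Cn^3t_J .
\]
By induction $\|\wt Z_0-Z_0\|\le\nu^{15+J}t_J\le\nu^{-5}$. Since $\|K\|\le C(\tau_0^2+\alpha^{-1})\le\nu\tau_0^2$, we conclude from \eqref{eq:target} that
\[
\big\|\tau_0^{-2}K^{1/2}(\wt Z_0-I)K^{1/2}-I\big\|\le\nu^{-4}\le\eta/2 .
\]
The assertion follows, because $(1-\eta/2)/(1+\eta/2)\ge1-\eta$.
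\end{proof}

\begin{proposition}\label{prop:cost}
Steps 1 and 2 of Algorithm~\ref{alg} take $O(nN^{4d+2})$ operations, in expectation if $d=2$. Each product of $\check\bS^{-1}$ with a vector takes $O(nN^{4d+2})$ operations.
\end{proposition}
\begin{proof}
\emph{Step 1.} Put $F=D+\tau_0^2I$. By (A1) and (A2), $K_0$ and $\bar MF\bar M^T$ are spectrally equivalent with constants $c$ and $C$. Also $\|I-\vartheta\bar M\|\le1-c$ for a small constant $\vartheta$. A truncated Neumann series thus gives a polynomial $Y$ in $\bar M$, of degree $O(N)$, with $\|Y\bar M-I\|\le t_0$. Then
\[
\|F^{-1/2}Y\bar MF^{1/2}-I\|\le t_0\sqrt{1+\alpha^{-1}}\le\tfrac12 ,
\]
so with $B=Y^TF^{-1}Y$ the eigenvalues of $BK_0$ lie in $[c,C]$. For a small constant $\vartheta'$, we may therefore take for $G_0'$ the first $O(N)$ terms of $G_0=\tau_0^2\sum_k(I-\vartheta'BK_0)^k\vartheta'B$. All these matrices couple only nodes at distance $O(N^2h)$, and the cost is $O(nN^{4d+1})$.

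\emph{Step 2.} If $(\wt G_j)_{ab}\ne0$, then $|(G_j)_{ab}|\ge t_0/2$ by Proposition~\ref{prop:acc}, so $\rho_j(a,b)\le CN$ by Proposition~\ref{prop:decay} and \eqref{eq:par}. The matrix $E_j$ couples only cells with $\rho_j\le\sqrt d$. By the triangle inequality, the terms of $\wt W_j$ and the products $\wt W_j\wt G_j$ and $\wt G_j\wt W_j\wt G_j$ couple only cells with $\rho_j\le CN^2$. If $C_2$ is large, Proposition~\ref{prop:tube} applies with $r=CN^2$. Row $a$ of each of these matrices then has at most $CN^{2d}\Pe_a$ nonzeros. Multiplying by $R_j$ on the left or by $R_j^T$ on the right does not increase the number of nonzeros.

Level $j$ needs $O(N)$ sparse products. As $\ell_j\ge h$, $\eps\ge h/\Lambda$ and $d\ge2$, its cost is at most
\[
CN^{4d+1}\ell_j^{-d}\big(1+\ell_j^2/\eps^2\big)\le CN^{4d+1}h^{-d}\le CnN^{4d+1}.
\]
There are $J+1\le N$ levels, and the expected number of draws is at most two.

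\emph{Application.} A product with $\wt Z_0$ needs one product with each of $\wt W_j$, $\wt T_j$ and $\wt T_j^T$, which is covered by the bound above. It also needs $O(N\ell_J^{-2})$ products with $I-G_{J+1}'$.

If $d=3$, then $\Pe_a\le C\eps^{-1/2}$ on level $J$ by \eqref{eq:par}. These products then cost at most
\[
CN\ell_J^{-2}\cdot N^6\ell_J^{-3}\eps^{-1/2}\le CN^{12}\eps^{-3}\le CnN^{12}.
\]
If $d=2$, then Proposition~\ref{prop:tube}\,ii) and $\Pe_a\le Cn$ give $\pi_a\Pe_a\le C\log\nu\le CN$. The number of nonzeros of $G_{J+1}'$ is thus at most
\[
CN^4\sum_a\chi_a\Pe_a\le CN^5\sum_a\chi_a/\pi_a\le CN^5\ell_J^{-2}.
\]
The products cost at most $CN^6\ell_J^{-4}\le CN^{10}\eps^{-2}\le CnN^{10}$.
\end{proof}

The last part of this proof is where recirculation is dealt with. All global features of the flow are confined to $G_{J+1}$, and the only spectral information used about this matrix is \eqref{eq:q}, which holds for every wind.

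\subsection{Spectral bounds}
We can now state the main result. The passage from the Schur complement to the saddle point matrices is standard; compare \cite{MGW00,PS00}.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and let Assumption~\ref{ass} hold. Let $\alpha>0$, let $\A$ be any active set, and let $0<\eta\le\frac12$. Then $\check\bS^{-1}$ can be set up, and applied to a vector, in at most
\[
C\,n\log^{8d+4}\frac{n+\alpha^{-1}}{\eta}
\]
operations, where $C$ depends only on $d$ and $\Lambda$. For $d=2$ the setup bound holds in expectation. With probability at least $1-\eta/n$ if $d=2$, and always if $d=3$, both preconditioners are symmetric positive definite and the following hold.

i) The eigenvalues of $\cP_{aug}(\check\bS)^{-1}J^{aug}$ lie in
\[
\Big[\tfrac{1-\sqrt5}2,\tfrac{1-\sqrt{5-4\eta}}2\Big]\cup\{1\}\cup\Big[\tfrac{1+\sqrt{5-4\eta}}2,\tfrac{1+\sqrt5}2\Big].
\]

ii) The eigenvalues of $\cP_{red}(\check\bS)^{-1}J^{red}$ lie in
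\[
\Big[-1,\tfrac{1-\sqrt{5-4\eta}}2\Big]\cup\Big[1,\tfrac{1+\sqrt5}2\Big].
\]
\end{theorem}
\begin{proof}
The cost follows from Proposition~\ref{prop:cost} and \eqref{eq:par}. By Proposition~\ref{prop:acc} we may assume that $\check\bS$ is positive definite and that the spectrum of $\check\bS^{-1}\bS$ lies in $[1-\eta,1]$.

i) The preconditioned matrix is similar to $\left[\begin{smallmatrix}I&B^T\\B&0\end{smallmatrix}\right]$, where $BB^T$ is similar to $S(\check\bS)^{-1}S(\bS)$ and hence to $\blk(\check\bS^{-1}\bS,I)$. For an eigenvalue $\lambda\ne1$, the number $\lambda^2-\lambda$ is an eigenvalue of $BB^T$. So $1-\eta\le\lambda^2-\lambda\le1$, which is the claim.

ii) Let $\lambda\ne1$, and use \eqref{eq:scalar} with $X=\check\bS$. Then $\lambda\notin[0,1)$ and
\[
\lambda^2-\lambda+s_2\lambda=s_1+s_2\in[1-\eta,1],\qquad0\le s_2\le1 .
\]
If $\lambda>1$, this gives $\lambda^2-\lambda\le1$. If $\lambda<0$, it gives $\lambda^2-\lambda\ge1-\eta$ and $\lambda^2\le1+(1-s_2)\lambda\le1$.
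\end{proof}

These sets are contained in those of \eqref{eq:old} as soon as one index is active. Indeed, the corresponding unit vector is fixed by the matrix that defines $\zeta$, so $\zeta\ge1$. Already for $\eta=\frac12$, the ratio of the largest to the smallest modulus of an eigenvalue is below $4.5$ in both formulations. After $k$ steps, {\sc minres} has then reduced the preconditioned residual norm to at most $2\,(7/11)^{\lfloor k/2\rfloor}$ times its initial value. This rate does not depend on $h$, $\alpha$, $\beta$, $\eps$, the wind or the active set.

\section{Conclusions}
We have replaced the $\zeta$-dependent intervals of \cite{PSS} by intervals with absolute endpoints, using a Schur complement approximation of nearly linear cost. For the discretizations of Assumption~\ref{ass}, the Newton equation can thus be solved with nearly linear work per digit for every active set, even when the flow recirculates and the global P\'eclet number is of order $1/h$. The power of the logarithm is large, and we have studied neither rounding errors nor practical drop tolerances. Unstructured meshes, SUPG at unbounded mesh P\'eclet number, and a deterministic construction in two dimensions are not covered by our analysis.

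\end{document}
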